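# The Integrality Gap of the Knapsack Intersection Hierarchy for All-or-Nothing Flow in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level $t$ of the knapsack intersection hierarchy of Jozefiak, Shepherd and Weninger strengthens a packing LP by every cut that is valid for the integer hull of $t$ of its rows. For all-or-nothing (unsplittable) flow in trees with $k$ requests, and with all rank constraints added, they proved an integrality gap of $\Omega(1/c)$ at level $k^c$. They matched this on one family of instances, and asked whether $O(1/c)$ holds for all instances, or at least for single-sink ones. We determine the worst-case gap at every level $1\le t\le k$. It is
$$\Theta\left(\min\left\{\sqrt{\log 2k},\ \frac{\log 2k}{\log 2t}\right\}+\log\log\frac{4k}{t}\right),$$
and for single-sink instances it is given by the first term alone. So the answer is yes for single-sink instances and no in general, where a constant gap requires $t=\Omega(k)$. We also show that the rank LP itself has gap $\Theta(\sqrt{\log k})$, so the lower bound of Friggstad and Gao is tight.

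## 1 Introduction

A packing integer program maximizes $w^Tx$ over the 0-1 points of $P=\{x\in[0,1]^k:Ax\le b\}$, where $A,b,w\ge0$. For a set $S$ of rows, let $K_I(S)$ be the convex hull of the 0-1 vectors that satisfy those rows. To measure what multi-row cuts can achieve, Jozefiak, Shepherd and Weninger [13] introduced the *knapsack intersection hierarchy*
$$P^t:=\bigcap_{|S|\le t}K_I(S).$$
Their test case was all-or-nothing flow in trees, where they combined the hierarchy with rank constraints. We find the integrality gap of this combination at every level, up to an absolute constant factor.

### 1.1 All-or-Nothing Flow in Trees

An instance of ANF-Tree has a tree $T$ with edge capacities $u_e>0$ and a set $R$ of at most $k$ requests. Request $i$ has a path $P_i$ with at least one edge, a demand $d_i$ and a profit $w_i$. For a set $S$ of edges, a set of requests is *$S$-routable* if its total demand on each $e\in S$ is at most $u_e$. It is *routable* if this holds on all edges. We write OPT for the largest profit of a routable set. An instance is *single-sink* if all requests share an endpoint.

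From now on $P$ is the natural relaxation, with one row $\sum_{i:e\in P_i}d_ix_i\le u_e$ for each edge. Thus $x\in K_I(S)$ means that some random $S$-routable set contains each $i$ with probability $x_i$.

The *rank* of $X\subseteq R$ is the largest size of a routable subset of $X$, and its *rank constraint* is $\sum_{i\in X}x_i\le\operatorname{rank}(X)$. As in [13], the subscript "rank" means that all these constraints are added to a relaxation. So $P_{\rm rank}$ defines the *Rank-LP*, and $P^t_{\rm rank}=P^t\cap P_{\rm rank}$. The integrality gap of a relaxation is its optimum divided by OPT. Logarithms are binary.

The earlier bounds are as follows.

**Theorem 1 (known results).**

1. *The gap of $P_{\rm rank}$ is $O(\log^2k)$, and it is $\Omega(\sqrt{\log k})$ on the single-sink Friggstad–Gao instances [10].*
2. *The worst-case gap of $P^t$ is $\Theta(k/t)$ [13].*
3. *On the Friggstad–Gao instances, the gap of $P^t_{\rm rank}$ is $\Omega(\sqrt{\log k})$ for constant $t$ and $\Theta(1/c)$ for $t=k^c$ [13].*

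The upper bound in item 1 holds for a compact relaxation. With all rank constraints available, grouping the profits by powers of two easily gives $O(\log k)$.

### 1.2 The Gap at Every Level of the Hierarchy

For integers $1\le t\le k$, put
$$\gamma(k,t):=\min\left\{\sqrt{\log 2k},\ \frac{\log 2k}{\log 2t}\right\}.$$
The constants in the next three theorems are absolute.

**Theorem 2.** *The worst-case integrality gap of $P^t_{\rm rank}$ for ANF-Tree is $\Theta\big(\gamma(k,t)+\log\log(4k/t)\big)$.*

**Theorem 3.** *On single-sink instances, the worst-case integrality gap of $P^t_{\rm rank}$ is $\Theta(\gamma(k,t))$.*

These theorems settle both parts of the question in [13]. At level $k^c$, every single-sink instance has gap $O(1/c)$. For general instances and any fixed $0<c<1$, the worst-case gap at that level is $\Theta(\log\log k)$. It is bounded exactly when $t=\Omega(k)$.

The same proof closes the range left open by Friggstad and Gao.

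**Theorem 4.** *The worst-case integrality gap of the Rank-LP for ANF-Tree is $\Theta(\sqrt{\log 2k})$.*

### 1.3 Related Work

Chekuri, Ene and Korula [6] introduced rank constraints for this problem and gave an $O(\log^2k)$-approximation on trees. Adamaszek et al. [1] obtained a matching ratio for submodular profits. Paths admit a PTAS [11]. When no demand exceeds the smallest capacity, $P$ already has constant gap on trees [7], and Harb [12] recently improved the constant for unit demands.

Our new lower bound uses Burling's graphs [3] with the weighting of Walczak [17]. Describing these graphs by paths in a rooted tree follows Pournajafi and Trotignon [16]. We combine them with a version of the staircases of Chakrabarti et al. [4]. For stable sets in general graphs, an unbounded gap under all rank constraints follows from work of Dvořák, Ossona de Mendez and Wu [9]. The bound $\Omega(\gamma)$ is implicit in [10, 13], and we include a short proof for all $t$.

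Our upper bound also uses several known ideas. Lemma 2 adapts demand grouping [7] and sampling with alteration [4, 8]. Lemma 11 uses the top-drawn intervals of Bonsma, Schulz and Wiese [2]. It samples and then colours, as is done for rectangles [5], and it runs an online colouring algorithm along the branches of a forest, as in [15].

Section 2 collects basic tools, and Section 3 describes the two families of instances. Sections 4 and 5 prove the lower and upper bounds.

## 2 Preliminary Proofs

In this section and in Section 5 we fix $x\in P_{\rm rank}$. The *mass* of $A\subseteq R$ is $x(A)=\sum_{i\in A}x_i$, and its *value* is $\operatorname{val}(A)=\sum_{i\in A}w_ix_i$.

Removing requests preserves membership in all our polytopes. We remove those with $w_ix_i=0$. We also remove those with $d_i=0$, whose value is at most OPT. A request that is not routable alone has rank zero. We therefore have $w_i\le\mathrm{OPT}$, and $0<d_i\le u_e$ for all $e\in P_i$.

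The *slack* of $i$ at $e\in P_i$ is $s_i(e)=u_e-d_i$. An edge $e\in P_i$ is *critical* for $i$ if $u_e<2d_i$. The *scale* of $i$ is $\lfloor\log d_i\rfloor$.

**Lemma 1.**

*(a) The requests for which a given edge is critical have mass at most 1.*

*(b) Let $Q$ be a path starting at $v$, let $\lambda>0$, and let $n\ge0$ be an integer. Let $A$ consist of the requests $i$ that contain $v$, have $d_i\ge\lambda$, and have a critical edge $e\in Q$ with $s_i(e)<2^n\lambda$. Then $x(A)\le4n+1$.*

*Proof.* No two requests in (a) are routable together, so a rank constraint applies.

In (b), each member of $A$ uses an initial segment of $Q$. Take two members $i,j$ of demand at least $2^n\lambda$, named so that the witnessing edge $e$ of $i$ is no farther from $v$ than that of $j$. Then $j$ uses $e$ and $d_j>s_i(e)$. So such members form a set of rank at most 1.

Now let $\lambda'=2^m\lambda$ with $0\le m<n$. Each member with $\lambda'\le d_i<2\lambda'$ uses an edge of $Q$ of capacity less than $4\lambda'$. All of them use the first such edge, whose capacity constraint bounds their mass by 4. ∎

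A *$p$-sample* of $A$ is a random subset $I$ that contains each $i\in A$ independently with probability $px_i$. We always take $p\le2^{-7}$. A deletion rule *costs* $\epsilon$ if $\Pr[j\text{ is deleted}\mid j\in I]\le\epsilon$ for every $j$. All rules inspect the original sample, so their costs add. The *survivors* are the sampled requests that no rule deletes.

**Lemma 2.** *Suppose that all scales in $A$ are congruent modulo 3. There is a rule of cost $O(p)$ such that any set of survivors has load at most $2u_e$ on each edge $e$. The load is at most $u_e$ if $e$ is critical for no member of the set.*

*Proof.* Root $T$, and order the requests by nondecreasing depth of their highest vertex. For $e\in P_j$, let $A_{j,e}$ be the set of earlier members of $A$ that use $e$ and have the same scale as $j$. Delete $j$ if $|I\cap A_{j,e}|>x(A_{j,e})/6$ for some $e\in P_j$.

Along each of the two downward parts of $P_j$, the sets $A_{j,e}$ form a decreasing chain. If $j$ is deleted, then for some chain and some $m\ge1$, the largest set of mass less than $6m$ contains at least $m$ sampled requests. For a given chain and $m$, this has probability at most $(6mp)^m/m!\le(18p)^m$. Summing gives cost $O(p)$.

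Take a set of survivors using $e$, with largest demand $d$. In each scale, set aside its last member. The others of that scale have total demand at most one third of the fractional load of the scale on $e$. The members set aside have total demand at most $d(1+\frac14+\frac1{32}+\cdots)=9d/7$. So the load is at most $u_e/3+9d/7$. This is less than $2u_e$, and less than $u_e$ if $d\le u_e/2$. ∎

We also need a standard separator fact.

**Lemma 3.** *If the vertices of $T$ carry nonnegative charges of total $\mu$, then removing some set of at most $\mu$ vertices leaves components of charge at most 1.*

*Proof.* Root $T$. Repeatedly select a deepest vertex whose remaining subtree has charge more than 1, and cut off that subtree. ∎

Fix a root of $T$. A vertex set $H$ is *closed* if it contains the lowest common ancestor of any two of its members. Closing a set at most doubles its size. A request *meets* $H$ if its path contains a vertex of $H$, and *avoids* $H$ otherwise.

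Let $H$ be closed, and call its members *hubs*. Splitting each hub into one leaf per incident edge cuts $T$ into edge-disjoint subtrees, which we call the *clusters* of $H$. A cluster has at most two hubs, since the median of three hubs is a hub. If it has two, the path $Z$ between them is its *spine*, and we put $u(Z)=\min_{e\in Z}u_e$. There are at most $|H|$ spines.

A request *ends in* a cluster $D$ if one of its endpoints is a non-hub vertex of $D$. It ends in at most two clusters. If it uses an edge of $D$ without ending in $D$, then its intersection with $D$ is exactly the spine, and we say that it *crosses* $D$.

## 3 ANF-Tree Preliminaries

### 3.1 Friggstad–Gao Instances

Fix $h\ge2$. The root of $T^h_{FG}$ has one child, which forms level 1. Each vertex in levels $1,\dots,h-1$ has $2^{h-1}$ children. Put $u_\ell=2^{h(h-\ell+1)}$. A vertex in level $\ell$ has a parent edge of capacity $u_\ell$. It also has a request to the root, of demand $u_\ell-u_{\ell+1}$ and profit $2^{-(h-1)(\ell-1)}$. We identify each request with its vertex.

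There are at most $2^{h^2}$ requests, and their total profit is $h$. Friggstad and Gao [10] proved that $\mathrm{OPT}\le2$. The requests strictly below a vertex in level $\ell$ have total demand at most
$$\sum_{n\ge1}2^{(h-1)n}2^{-hn}u_\ell= u_\ell.\tag{1}$$

### 3.2 Burling Instances

We define rooted trees $\mathcal B_r$ carrying weighted paths, called *routes*. Each route has a distinguished end edge, called its *mark*. Let $n_r$ be the number of leaves. The tree $\mathcal B_0$ is a single vertex, counted as a leaf, with no routes. We build $\mathcal B_{r+1}$ as follows.

1. Take an *outer* copy of $\mathcal B_r$ and multiply its weights by $n_r$.
2. For each outer leaf $z$, take an *inner* copy $\mathcal B^z$ of $\mathcal B_r$ and join its root to $z$ by an unmarked edge.
3. For each such $z$ and each leaf $y$ of $\mathcal B^z$, give $z$ a new child $y'$. Add the route from $y'$ to $y$, with weight 1 and mark $zy'$.

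Every non-leaf vertex has exactly one unmarked child edge, and distinct routes have distinct marks. A route consists of its mark and a downward path that leaves the upper end of the mark by the unmarked child edge.

Write $\rho\to\rho'$ if $\rho\ne\rho'$ and $\rho$ contains the mark of $\rho'$. In that case $\rho'$ has the strictly deeper mark. A set of routes is *independent* if it contains no such pair. Parts (a) and (b) below are Walczak's argument [17] in this setting.

**Lemma 4.**

*(a) We have $n_r=2^{2^r-1}$. There are $n_r-1$ routes, of total weight $rn_r/2$.*

*(b) Every independent set has weight at most $n_r$.*

*(c) Every set $X$ of routes has an independent subset of size at least $|X|/3$.*

*Proof.* (a) We have $n_{r+1}=2n_r^2$. The number of routes satisfies $k_{r+1}=(1+n_r)k_r+n_r^2$, and the total weight satisfies $W_{r+1}=2n_rW_r+n_r^2$. The claims follow by induction.

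(b) Call a leaf *blocked* by an independent set $F$ if its root path contains a mark of $F$. We show by induction that the weight of $F$ is at most the number of blocked leaves.

In $\mathcal B_{r+1}$, fix an outer leaf $z$. Let $\beta_z$ count the leaves of $\mathcal B^z$ that are blocked within that copy. Let $\nu_z$ count the routes of $F$ added at $z$ in step 3. Independence gives $\beta_z+\nu_z\le n_r$. By induction, the weight of $F$ is at most the sum over $z$ of $\beta_z+\nu_z$, plus $n_r$ for each $z$ that is blocked in the outer copy. An unblocked $z$ has $\beta_z+\nu_z$ blocked leaves below it. A blocked $z$ has $2n_r\ge n_r+\beta_z+\nu_z$. This completes the induction.

(c) Let $X\neq\emptyset$, and let $\alpha$ be the largest size of an independent subset. Let $T_X$ be the subtree spanned by the root and the marks of $X$. Let $X_0\subseteq X$ consist of the routes whose marks have no mark of $X$ below them. These correspond to the leaves of $T_X$.

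A route has at most one out-neighbour in $X_0$, and $\to$ is acyclic. So $X_0$ induces a forest, and $|X_0|\le2\alpha$.

Let $X_1\subseteq X$ consist of the routes with an out-neighbour in $X$. For each of them, $T_X$ contains both its mark and the unmarked sibling edge. Hence $|X_1|$ is at most the sum, over the non-leaves of $T_X$, of the number of children minus one. This sum is $|X_0|-1$. Since $X\setminus X_1$ is independent, $|X|\le3\alpha$. ∎

We now turn $\mathcal B_r$ into an ANF-Tree instance $\mathcal B_{r,t}$. For a route $\rho$ whose mark has depth $\pi$ in $\mathcal B_r$, put $D_\rho=(t^2n_r)^\pi$. Subdivide the mark into edges $e_{\rho,1},\dots,e_{\rho,t}$, numbered downwards, and give $e_{\rho,m}$ capacity $(t+1-m)D_\rho$.

Replace $\rho$ by $t$ requests. Request $(\rho,m)$ follows $\rho$, but uses only the first $m$ edges of its own mark. Its demand is the capacity of $e_{\rho,m}$, and its profit is the weight of $\rho$. Unmarked edges receive enough capacity to carry all requests.

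**Lemma 5.** *Let $F$ contain at most one request from each route. Then $F$ overloads $e_{\rho,m}$ if and only if it contains both $(\rho,m)$ and a request from a route $\rho'$ with $\rho'\to\rho$. Moreover, two requests from the same route are never routable together.*

*Proof.* The requests from other routes that use $e_{\rho,m}$ are exactly those from routes $\rho'\to\rho$. These routes have shallower marks, so the total demand of their requests is at most $n_r\cdot t\cdot tD_\rho/(t^2n_r)=D_\rho$.

Request $(\rho,m')$ misses $e_{\rho,m}$ if $m'<m$, saturates it if $m'=m$, and leaves slack at least $D_\rho$ if $m'>m$. Both claims follow. ∎

## 4 Integrality Gap Lower Bound

The two lemmas of this section give the lower bounds in Theorems 2–4. Since every gap is at least 1, we may ignore a term whenever it is bounded by a constant.

### 4.1 Single-Sink Instances

**Lemma 6 (after [10, 13]).** *For $k\ge16$ and $h=\lfloor\sqrt{\log k}\rfloor$, the gap of $P^t_{\rm rank}$ on $T^h_{FG}$ is $\Omega(\gamma(k,t))$.*

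*Proof.* Put $c=1+\lceil(\log t)/h\rceil$. We show that the constant vector $1/(c+1)$ lies in $P^t_{\rm rank}$. The gap is then at least $h/(2c+2)=\Omega(\gamma(k,t))$.

Let $|S|\le t$. Colour the lower endpoints of the edges of $S$ by their levels modulo $c$, and give all other requests one further colour. Consider a colour class and an edge of $S$ whose lower endpoint $v$ is in level $\ell$. If $v$ is not in the class, the edge is not overloaded, by (1). Otherwise, the other members using the edge have total demand at most $tu_{\ell+c}\le u_{\ell+1}$, which is the slack of $v$. So all $c+1$ classes are $S$-routable, and the vector lies in $K_I(S)$.

For the rank constraints, it suffices to show that $\operatorname{rank}(X)\ge|X|/2$. View $X$ as a forest under the ancestor relation. The members with at most one child in this forest form a set $X'$ with $|X'|\ge|X|/2$. We check from the leaves upwards that $X'$ is routable. The edge above a vertex $v\notin X'$ is covered by (1). If $v\in X'$ is in level $\ell$, then any members below it use the edge above its only child in the forest. By induction, their total demand is at most $u_{\ell+1}$. ∎

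### 4.2 Tree Instances

In $\mathcal B_{r,t}$, each request is saturating on a different edge. A set of $t$ rows therefore sees almost none of the conflicts.

**Lemma 7.** *Let $r=\lfloor\log\log(2k/t)\rfloor\ge1$. Then $\mathcal B_{r,t}$ has at most $k$ requests, and the gap of $P^t_{\rm rank}$ on it is at least $r/6$.*

*Proof.* There are fewer than $tn_r\le k$ requests. By Lemmas 4(b) and 5, $\mathrm{OPT}\le n_r$. The constant vector $x=1/(3t)$ has value $rn_r/6$, so it remains to show that $x\in P^t_{\rm rank}$.

Let $Y$ be a set of requests, and let $X$ be the set of their routes. Lemmas 4(c) and 5 give $x(Y)\le|X|/3\le\operatorname{rank}(Y)$.

Now let $|S|\le t$. Call $(\rho,m)$ *exposed* if $e_{\rho,m}\in S$. For each $m$, the unexposed requests with second coordinate $m$ form an $S$-routable set, by Lemma 5. Each of the at most $t$ exposed requests is routable alone. We have partitioned $R$ into at most $2t$ sets that are $S$-routable. Choose each with probability $1/(3t)$, and otherwise choose the empty set. This shows that $x\in K_I(S)$. ∎

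## 5 Integrality Gap Upper Bound

All our upper bounds follow from one statement.

**Theorem 5.** *Let $q\ge1$, and suppose that every request meets a set $H^*$ of at most $q$ vertices. Then every $x\in P^t_{\rm rank}$ satisfies*
$$w^Tx=O\big(\gamma(k,t)+\log\log 4q\big)\,\mathrm{OPT}.$$
*For $t=1$, it suffices that $x\in P_{\rm rank}$.*

*Proof (upper bounds in Theorems 2–4).* For Theorem 3 take $q=1$. For Theorem 4 take $t=1$ and $q=k$.

For Theorem 2, put charge $4/t$ on one endpoint of each request. Lemma 3 gives a set $H^*$ of at most $4k/t$ vertices such that each component of $T-H^*$ contains at most $t/4$ whole requests. Theorem 5 bounds the value of the requests that meet $H^*$.

For the others we argue as in [10, 13]. The subtree spanned by $n$ requests splits into at most $4n$ paths, on each of which the same requests use every edge. Only an edge of least capacity on each path matters. Hence at most $t$ rows decide routability within a component, and the restriction of $x$ to its requests is a convex combination of routable sets. The components are edge-disjoint, so the requests that avoid $H^*$ have total value at most OPT. ∎

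The rest of the section proves Theorem 5. We first round requests that leave a common vertex, with a loss that depends on their mass and not on their number. We then cut the tree at nested sets of hubs so that this rounding applies inside the clusters.

### 5.1 Bundles

A *bundle* is a set $A$ of requests together with a vertex $v$ and, for each $j\in A$, a subpath $Q_j\subseteq P_j$ starting at $v$. We call $Q_j$ the *tail* of $j$. In this subsection the tree is rooted at $v$. For a power of two $N\ge8$, put
$$G(N)=\begin{cases}1&\text{if }t\ge3N^4,\\ \sqrt{\log N}&\text{otherwise.}\end{cases}$$

The next lemma gives each request a set of blockers of small mass. The traffic that a request does not block then fits into its slack, up to a constant factor. This is the only step in the proof of Theorem 5 that uses the hierarchy, and it does so only when $t\ge 3N^4$.

**Lemma 8.** *Let $A$ be a bundle of mass at most $N$. There are sets $B(j)\subseteq A$ of mass $O(G(N))$, one for each $j\in A$, with the following property. If $i\in A$ and $e\in Q_i$ is critical for $i$, then*
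$$\sum_{j\in A(i,e)}d_jx_j\le8s_i(e),\qquad\text{where }A(i,e):=\{j\in A:e\in Q_j,\ i\notin B(j)\}.\tag{2}$$

*Proof.* Enlarging the sets $B(j)$ preserves (2), so we may treat the pairs $(i,e)$ in stages. Note that $d_j\le u_e<2d_i$ for $j\in A(i,e)$.

Let $\ell(e)=\sum_{j:e\in Q_j}d_jx_j$. If $i$ has a critical edge on $Q_i$, let $f(i)$ be the highest one. Then
$$\ell(f(i))\le u_{f(i)}<2d_i.\tag{3}$$
Put $\eta=\lceil\sqrt{\log N}\rceil$. Let $\tau=N$ if $t\ge3N^4$, and $\tau=2^\eta$ otherwise.

*Step 1: pairs with $s_i(e)<d_i/\tau$.* Let $m^*=\lceil\log_\tau2N\rceil$. Given $j$, put $\lambda_m=\tau^md_j/2$ for $0\le m\le m^*$. Add to $B(j)$ each $i\in A$ that has a critical edge $e\in Q_j$ with $s_i(e)<\lambda_m\le d_i$ for some $m$. By Lemma 1(b) with $n=0$, this adds mass at most $m^*+1=O(G(N))$.

Suppose that $s_i(e)<d_i/\tau$ and $j\in A(i,e)$. Take the largest $m\le m^*$ with $\lambda_m\le d_i$. Since $i\notin B(j)$, we have $\lambda_m\le s_i(e)<d_i/\tau$. This forces $m=m^*$, so $Nd_j\le s_i(e)$. As $x(A)\le N$, inequality (2) follows.

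From now on, assume that $s_i(e)\ge d_i/\tau$.

*Step 2: the remaining pairs when $t<3N^4$.* Let $y_f=x(\{i:f(i)=f\})$, which is at most 1 by Lemma 1(a). For $e\in Q_j$, let $Y(e,j)$ be the sum of $y_f$ over the edges $f\in Q_j$ strictly below $e$. By (3),
$$\sum_{j:e\in Q_j}d_jx_jY(e,j)=\sum_{f\text{ below }e}y_f\,\ell(f)\le\sum_{i:f(i)\text{ below }e}2d_ix_i\le2\ell(e).$$
So the tails with $Y(e,j)\ge4$ contribute at most half of $\ell(e)$.

Partition these tails by the edge $f$ at which the running sum below $e$ first reaches 4. Every tail through such an $f$ is among them, so these edges satisfy $\sum_f\ell(f)\le\ell(e)/2$. The running sum at $f$ is less than 5. Induction on $n$ now shows that the tails with $Y(e,j)\ge5n$ contribute at most $2^{-n}\ell(e)$.

Add to $B(j)$ each $i$ with $f(i)\in Q_j$ and $Y(f(i),j)<5(\eta+1)$. This adds mass at most $5\eta+6$. Every $j\in A(i,e)$ now has $Y(f(i),j)\ge5(\eta+1)$. So the sum in (2) is at most $2^{-\eta-1}\ell(f(i))\le d_i/\tau\le s_i(e)$.

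*Step 3: the remaining pairs when $t\ge3N^4$.* Call an edge *busy* if the tails through it have mass more than 1. If $Q_j$ has a non-busy edge, add to $B(j)$ all requests whose tails use the highest one. This adds mass at most 1, and makes $A(i,e)$ empty for non-busy $e$. The busy edges are covered by at most $N$ paths starting at $v$.

Call a scale *popular* if its members in $A$ have mass at least $1/N$. There are at most $N^2$ popular scales. Add to $B(j)$ each $i\in A$ of unpopular scale with $d_j/2<d_i<N^2d_j$. This adds mass at most $(2\log N+2)/N\le1$. If the scale of $i$ is unpopular, every $j\in A(i,e)$ now has $d_j\le d_i/N^2\le s_i(e)/N$, which gives (2).

We are left with busy edges and popular scales. For each covering path, each popular scale $\sigma$ and each $z\in\{1,\dots,3N\}$, put into $S$ the first edge of the path with capacity at most $2^\sigma(1+z/N)$, if there is one. Then $|S|\le3N^4\le t$. For a remaining pair $(i,e)$ with $i$ of scale $\sigma$, we have $2^\sigma\le u_e<2^{\sigma+2}$. Hence some $\hat e\in S$ at or above $e$ satisfies
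$$s_i(\hat e)\le s_i(e)+d_i/N\le2s_i(e).$$

Since $x\in K_I(S)$, there is a random $S$-routable set $F\subseteq A$ with marginals $x$. Among the $i'\in F$ that have a critical edge on $Q_{i'}\cap Q_j$, let $\operatorname{last}(j)$ be one with the deepest such edge, breaking ties by a fixed order. It is undefined if there is no such $i'$. Add to $B(j)$ each $i$ with $\Pr[\operatorname{last}(j)=i]\ge x_i/2$. This adds mass at most 2.

Fix a remaining pair $(i,e)$ and condition on $i\in F$. For $j\in A(i,e)$, the request $i'=\operatorname{last}(j)$ exists, and it differs from $i$ with probability at least $1/2$. It has a critical edge on $Q_{i'}\cap Q_j$ at or below $e$. So $\hat e\in Q_{i'}$ and $f(i')\in Q_j$.

Let $F'$ consist of the members $i'\neq i$ of $F$ for which $\hat e\in Q_{i'}$ and $f(i')$ is defined. Their total demand is at most $s_i(\hat e)$, because $F$ is $S$-routable. By (3),
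$$\frac12\sum_{j\in A(i,e)}d_jx_j\le\mathbb E\Big[\sum_{i'\in F'}\ell(f(i'))\ \Big|\ i\in F\Big]\le2s_i(\hat e)\le4s_i(e).\qquad∎$$

**Lemma 9.** *For a $p$-sample of a bundle of mass at most $N$, there is a rule of cost $O(pG(N))$ with the following property. If $i$ survives and $e\in Q_i$ is critical for $i$, then the other survivors whose tails use $e$ have total demand at most $s_i(e)/2$.*

*Proof.* Let $X(i,e,j)$ be the total demand of the sampled $j'\in A(i,e)\setminus\{i,j\}$ with $d_{j'}\le d_j$. Delete $j$ if some sampled $i\ne j$ satisfies one of the following:

- $i\in B(j)$;
- $i$ has a critical edge $e\in Q_i\cap Q_j$ with $d_j+X(i,e,j)>s_i(e)/2$.

If $i$ survives, the first condition puts all other survivors through $e$ in $A(i,e)$. Applying the second to one of largest demand gives the claimed property.

The first condition costs $O(pG(N))$. For the second, every relevant $i$ has $d_i>d_j/2$, so we apply Lemma 1(b) to $Q_j$ with $\lambda=d_j/2$. The requests $i$ with a relevant edge of slack less than $4d_j$ have mass at most 13. For $m\ge2$, those with a relevant edge of slack in $[2^md_j,2^{m+1}d_j)$ have mass at most $4m+9$.

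Fix such $i$ and $m$. Among the edges in this slack range, $X=X(i,e,j)$ is largest at the highest one, and a violation requires $X>2^{m-2}d_j$ there. The variable $X$ is independent of whether $i$ and $j$ are sampled. By (2),
$$\mathbb EX\le8p\cdot2^{m+1}d_j\le2^{m-3}d_j,\qquad\operatorname{Var}X\le d_j\,\mathbb EX.$$
Chebyshev's inequality bounds the probability of a violation by $2^{3-m}$. So the second condition costs at most $p\big(13+\sum_{m\ge2}(4m+9)2^{3-m}\big)=O(p)$. ∎

### 5.2 Nested Hub Sets

We may assume that $q\le k$. At the loss of a factor 2, let $w_i=2^{a_i}$ with $a_i\in\mathbb Z$. Put $\Lambda=w^Tx$. We may assume that every $w_i\le\Lambda$, since otherwise $\mathrm{OPT}\ge\Lambda$. Let
$$n^*=\lfloor\log(\Lambda/q)\rfloor,\qquad\kappa=11.$$

For each $n\in\mathbb Z$, let each request $i$ put charge $x_i\min\{1,4^{a_i-n}\}$ on both of its endpoints. Let $\mu_n$ be the total charge, and let $X_n$ be the set given by Lemma 3. Summing geometric series gives $\sum_n2^n\mu_n=6\Lambda$.

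Let $H_n$ be the closure of $\bigcup_{m\ge n}X_m$, where $H^*$ is also included in the union if $n\le n^*$. These sets have three properties.

- **(H1)** $H_n\supseteq H_{n+1}$. Every request meets $H_n$ if $n\le n^*$, and $H_n=\emptyset$ if $2^n>6\Lambda$.
- **(H2)** $\sum_n2^n|H_n|\le2(12\Lambda+2^{n^*+1}q)\le28\Lambda$.
- **(H3)** For $a\le n$, the requests with $a_i\ge a$ that end in a given cluster of $H_n$ have mass at most $4^{n-a}$.

For (H3), note that the non-hub vertices of the cluster lie in one component of $T-X_n$, so their charge is at most 1.

Call $i$ *$n$-fragile* if it has a critical edge $e$ on a spine $Z$ of $H_n$ with $s_i(e)<4u(Z)$. These are the requests that crossing traffic can endanger. Call $i$ *bad* if, for some $n\ge a_i+\kappa$, it is $n$-fragile and meets $H_n$.

Such a request contains an end of the spine $Z$ and has $d_i>u(Z)/2$. Apply Lemma 1(b) from both ends of $Z$, with $\lambda=u(Z)/2$ and exponent 3. Each spine accounts for mass at most 26. By (H2),
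$$\operatorname{val}(\text{bad requests})\le\sum_n26\,|H_n|\,2^{n-\kappa}\le\frac{728}{2048}\Lambda<\frac\Lambda2.\tag{4}$$

### 5.3 Two Rounding Lemmas

The first lemma rounds many well-separated ranges of profits at once.

**Lemma 10.** *Let $L\ge1$ be an integer. Let $A$ be a disjoint union of finitely many groups $A_b$, indexed by integers, with $b-L<a_i\le b$ for $i\in A_b$. Suppose that the following hold for each $b$.*

1. *No member of $A_b$ is $(b+\kappa)$-fragile.*
2. *Either every member of $A_b$ meets $H_{b+\kappa}$, or $L=1$ and none does.*
3. *Unless $b$ is the largest index, there is an $n(b)\ge b+\kappa$ such that all members of $A_b$ avoid $H_{n(b)}$, and all requests $i$ in groups of larger index have $a_i\ge n(b)$.*

*Then $\operatorname{val}(A)=O(G(4^{L+\kappa}))\,\mathrm{OPT}$.*

*Proof.* Put $N=4^{L+\kappa}$. Losing a factor 3, assume that all scales are congruent modulo 3.

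For each group of the first kind in condition 2, choose a random hub in every cluster of $H_{b+\kappa}$. Keep a member of $A_b$ if it contains the chosen hub of each cluster in which it ends. Each member is kept with probability at least $1/4$, so we can fix choices that retain a quarter of the value. The members of $A_b$ that end in a cluster $D$ now form a bundle with tails $P_j\cap D$. Its mass is at most $N$, by (H3).

Take a $p$-sample and apply three rules.

- **(R1)** Apply Lemma 2.
- **(R2)** Apply Lemma 9 to every bundle. For a group of the second kind, instead delete $j\in A_b$ if another sampled member of $A_b$ ends in the same cluster of $H_{b+\kappa}$.
- **(R3)** For $j\in A_b$ with $b$ not the largest index, let $D_j$ be the cluster of $H_{n(b)}$ containing $P_j$. Delete $j$ if a sampled request from a group of larger index either ends in $D_j$, or crosses $D_j$ and has a critical edge in it.

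A request lies in at most two bundles, so Lemma 9 and (H3) show that (R2) costs $O(pG(N))$. In (R3), the requests that end in $D_j$ have mass at most 1, by (H3). The others are all critical at a fixed edge of least capacity on the spine, so they also have mass at most 1. Hence some $p=\Omega(1/G(N))$ makes the total cost at most $1/2$. It remains to show that the survivors are routable.

Fix an edge $e$. By (R1), we may assume that $e$ is critical for a survivor $i\in A_b$. Let $D$ be the cluster of $H_{b+\kappa}$ containing $e$. If $i$ crossed $D$, an edge of least capacity on the spine would make it fragile. So $i$ ends in $D$. Consider the other survivors that use $e$.

- None is in a group of smaller index, since $i$ would cause (R3) to delete it.
- Those in groups of larger index cross $D$. If one ended in $D$, it would end in $D_i\supseteq D$, and (R3) would delete $i$.
- Those in $A_b$ that end in $D$ have total demand at most $s_i(e)/2$, by (R2).

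Finally, suppose that some survivors on $e$ cross $D$. Then $e$ lies on the spine $Z$, and all of them use all of $Z$. By (R1) and condition 1, their total demand is at most $2u(Z)\le s_i(e)/2$. The load on $e$ is therefore at most $d_i+s_i(e)=u_e$. ∎

The second lemma handles fragile requests that stay inside one cluster. It uses the theorem of Kierstead and Trotter [14]: there is a deterministic online algorithm that colours any sequence of intervals, giving intersecting intervals different colours, and uses at most $3\omega-2$ colours if no point lies in more than $\omega$ intervals. We number its colours in order of first use.

**Lemma 11.** *Suppose that each $j\in A$ avoids $H_{a_j+\kappa}$ and is $(a_j+\kappa)$-fragile. If the profits in $A$ take at most $\nu$ values, then $\operatorname{val}(A)=O(\log2\nu)\,\mathrm{OPT}$.*

*Proof.* Let $D_j$ be the cluster of $H_{a_j+\kappa}$ containing $P_j$, and let $C_j$ be the set of edges of $P_j$ on its spine. Choose $e_j\in C_j$ of least capacity $\beta_j$. By fragility, $e_j$ exists and is critical for $j$. Put $J_j=(\beta_j-d_j,\beta_j]$.

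By (H3), the members of $A$ that use any one edge have mass at most $M=4^\kappa\nu$. For $i\in A$ and requests $g,h\in A$ that use $e_i$, define
$$W(i,g,h)=\{j\in A:\ e_i\in P_j,\ e_j\in P_h,\ \beta_g\in J_j\}.$$
Each member has $s_j(e_j)<\beta_g$ and $d_j>\beta_g/2$. Split $P_h$ at an endpoint of $e_i$, and apply Lemma 1(b) to both parts with $\lambda=\beta_g/2$ and $n=1$. This gives $x(W(i,g,h))\le10$.

Let $p=4^{-\kappa-1}$ and $\omega=\lceil\log M\rceil+1$. Take a $p$-sample, and delete $i$ in either of two cases.

- Another sampled $j$ with $a_j\ge a_i$ ends in $D_i$. This costs at most $1/4$, by (H3).
- The sample contains distinct $g,h\ne i$ that use $e_i$, and also $\omega$ members of $W(i,g,h)\setminus\{i,g,h\}$. This costs at most $M^2(10p)^\omega\le1/4$.

It suffices to partition the survivors into $O(\omega)$ routable sets.

Suppose that distinct survivors $i,j$ share an edge and $a_j\ge a_i$. Then $j$ crosses $D_i$, which gives
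$$a_j>a_i\qquad\text{and}\qquad P_i\cap P_j=C_i.\tag{5}$$
Let $U(i)$ be the set of more profitable survivors that share an edge with $i$. They all contain $C_i$, so their profits are distinct. If $U(i)\ne\emptyset$, let $h(i)$ be its most profitable member. Let $U'(i)$ be $U(i)$ with this member removed.

For $j\in U'(i)$, equation (5) gives
$$C_i\subseteq P_j\cap P_{h(i)}=C_j.\tag{6}$$
Hence $U(j)$ consists exactly of the members of $U(i)$ that are more profitable than $j$. Define the *list* of $i$ to be $U'(i)\cup\{i\}$ in decreasing order of profit. We have shown that the list of each $j\in U'(i)$ is a prefix of the list of $i$.

No point lies in $\omega+1$ of the intervals $J_j$ with $j\in U'(i)$. Otherwise, let $g$ be one of these requests with $\beta_g$ least. By (6), the other $\omega$ lie in $W(i,g,h(i))$, so $i$ would have been deleted.

Run the Kierstead–Trotter algorithm on the intervals in the list of $i$, and give $i$ the colour of the last one. This uses at most $3\omega+1$ colours in all. By the prefix property, equally coloured members of a list have disjoint intervals. The pairs $\{i,h(i)\}$ form a forest, and we refine the colouring by a proper 2-colouring of this forest.

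Suppose that several members of a resulting class use an edge $e$, and let $i$ be the least profitable. The others lie in $U'(i)$. By (5) and (6), $e\in C_j$ for each of these members $j$, including $i$. So their intervals are disjoint subsets of $(0,u_e]$. Since $J_j$ has length $d_j$, the edge is not overloaded. ∎

### 5.4 Completing the Proof

*Proof (Theorem 5).* Put $\phi(\Delta)=\min\{\sqrt\Delta,\ 1+\Delta/\log2t\}$. For every integer $\Delta\ge1$ there is an integer $L\in[1,\Delta]$ with
$$\frac{\Delta}{L}\,G(4^{L+\kappa})=O(\phi(\Delta)).\tag{7}$$
Indeed, $L=\Delta$ achieves the first term of the minimum. For the second, let $L^*$ be the largest integer with $3\cdot4^{4(L^*+\kappa)}\le t$. If $L^*\ge1$, then $L^*=\Omega(\log 2t)$ and we take $L=\min\{\Delta,L^*\}$. Otherwise $t=O(1)$ and we take $L=1$.

Discard the bad requests and those with $w_i<\Lambda/(4k)$. By (4), value at least $\Lambda/4$ remains. We divide the remaining requests into three types.

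*Type 1: $a_i+\kappa\le n^*$.* The exponents $a_i$ lie among the $\Delta=\lceil\log2k\rceil$ consecutive integers ending at $n^*-\kappa$. Choose $L$ by (7), and cover these integers by $\lceil\Delta/L\rceil$ disjoint windows $(b-L,b]$ with $b+\kappa\le n^*$.

The requests in a window meet $H_{b+\kappa}$, by (H1). They are not bad, so they are not $(b+\kappa)$-fragile. Apply Lemma 10 to each window as a single group. The total value is $O(\phi(\Delta))\,\mathrm{OPT}=O(\gamma(k,t))\,\mathrm{OPT}$.

*Type 2: $a_i+\kappa>n^*$, and $i$ avoids $H_{a_i+\kappa}$.* Since $a_i\le\log\Lambda$, the profits take $O(\log2q)$ values. By Lemma 11, the $(a_i+\kappa)$-fragile requests have value $O(\log\log4q)\,\mathrm{OPT}$.

Split the others by $a_i$ modulo $\kappa$. Lemma 10 applies to each part with $L=1$ and $n(b)=b+\kappa$. So their value is $O(\mathrm{OPT})$.

*Type 3: $a_i+\kappa>n^*$, and $i$ meets $H_{a_i+\kappa}$.* Let $\delta_i$ be the least positive integer such that $i$ avoids $H_{a_i+\kappa+\delta_i}$. By (H1), $\delta_i\le\log q+4$.

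Fix a power of two $\Delta$ and consider the requests with $\Delta\le\delta_i<2\Delta$. Choose $L$ by (7). For each multiple $b$ of $L$, let $A_b$ consist of those with $b-L<a_i\le b$.

A member of $A_b$ has $a_i+\delta_i-1\ge b$, so it meets $H_{b+\kappa}$. It is not bad, so it is not $(b+\kappa)$-fragile. It also avoids $H_{n(b)}$ for $n(b)=b+\kappa+2\Delta$.

Split the groups into families according to $b/L$ modulo $\lceil(\kappa+3\Delta)/L\rceil$. Within a family, a request in a group of index larger than $b$ has $a_i>b+\kappa+3\Delta-L\ge n(b)$. So Lemma 10 applies to each of the $O(\Delta/L)$ families. By (7), their total value is $O(\phi(\Delta))\,\mathrm{OPT}$.

The sum of $\phi(\Delta)$ over the powers of two $1\le\Delta\le\log q+4$ is
$$O\left(\min\left\{\sqrt{\log2q},\ \log\log4q+\frac{\log2q}{\log2t}\right\}\right)=O\big(\gamma(k,t)+\log\log4q\big).$$
Adding the three types bounds $\Lambda/4$ as required. ∎

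## 6 Conclusion

Two families account for the gap of $P^t_{\rm rank}$ at every level, up to a constant factor. The Friggstad–Gao instances are extremal until $t$ is about $k^{1/\log\log k}$, and the Burling instances are extremal from there on. The upper bounds use only rank constraints with right-hand side 0 or 1.

We leave two questions. First, one can define a stronger hierarchy in which rank constraints may themselves be among the $t$ chosen rows. Our upper bounds hold for it, but we do not claim the lower bounds, and the $\log\log$ term may disappear. Second, both extremal families rely on branching, so they do not decide the conjecture of [6] that the Rank-LP has constant gap on paths.
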